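# Nearly Tight Bounds for Learning Convex Sets through Gaussian Smoothing and Random Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how hard it is to learn an arbitrary convex subset of $\mathbb R^d$ to error $\varepsilon$ from noiseless Gaussian examples. The algorithm of Klivans, O'Donnell and Servedio takes time $d^{O(\sqrt d/\varepsilon^2)}$, and their lower bound is $2^{\Omega(\sqrt d)}$. We give an algorithm with running time $d^{O(\sqrt d\log^2(1/\varepsilon)/\varepsilon)}$ and prove that every statistical query algorithm has complexity $d^{\Omega(\sqrt d/\varepsilon)}$. For fixed $\varepsilon$ the statistical query complexity is therefore $d^{\Theta(\sqrt d)}$. We also prove the tight lower bound $d^{\Omega(\Gamma^2)}$ for convex sets of Gaussian surface area $\Gamma$, for $\sqrt{\log d}\lesssim\Gamma\lesssim d^{1/4}$. The lower bounds come from bending the facets of a random polytope so that its low-degree harmonics cancel on all relevant spheres at once, while the set stays convex.

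## 1 Introduction

We consider an unknown closed convex set $K\subset\mathbb R^d$, that is, an intersection of arbitrarily many halfspaces. A learner observes independent pairs $(x,f(x))$, where $f=\mathbf 1_K$ and $x$ has the standard Gaussian law $\gamma$. Its goal is a hypothesis $h:\mathbb R^d\to\{0,1\}$ whose error $\gamma\{h\ne f\}$ is at most $\varepsilon$.

We write $\varphi$ for the Gaussian density, $\Phi$ for the univariate distribution function, and $\bar\Phi=1-\Phi$. The Gaussian surface area of $K$ is $\Gamma(K)=\int_{\partial K}\varphi$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $d$ is always sufficiently large.

The standard method estimates all Hermite coefficients of $f$ up to degree $O(\sqrt d/\varepsilon^2)$ [13]. Its exponent exceeds that of the known lower bound by a factor $(\log d)/\varepsilon^2$. We determine which part of this factor is needed in the following model, which contains the standard method.

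**Definition 1 (Statistical queries [12]).** A statistical query (SQ) with tolerance $\tau$ is a function $q:\mathbb R^d\times\{0,1\}\to[-1,1]$. It may be answered by any number within $\tau$ of $\mathbb E\,q(x,f(x))$. An SQ algorithm has *complexity* $T$ if it makes at most $T$ adaptive queries, each with tolerance at least $1/T$.

The difficulty in improving the algorithm is that a sharp boundary forces high degree on any polynomial that approximates $f$ in $L^2$. Our algorithm instead takes a level set of a smoothed version of $f$. For convex $K$, smoothing moves this level set only at second order. This lowers the degree to $O(\sqrt d\log^2(1/\varepsilon)/\varepsilon)$.

The difficulty in improving the lower bound is that there is no label noise with which to hide low-order moments. The set has to hide them itself. Moreover, a query may depend arbitrarily on $|x|$, so the moments must be hidden on each sphere separately. Our construction has three steps. We threshold the maximum of $k$ random projections, give the resulting facets a very small curvature, and use that curvature to absorb a correction that cancels the moments of degree up to $c\log k$.

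## 2 Related Work

Klivans, O'Donnell and Servedio [13] showed that sets of surface area $\Gamma$ are learnable in time $d^{O(\Gamma^2/\varepsilon^2)}$. Ball's bound $\Gamma(K)\le4d^{1/4}$ [1] then gives their result for convex sets. They also proved the lower bounds $2^{\Omega(\sqrt d)}$ and $2^{\Omega(\Gamma^2)}$ on the number of examples, using random polytopes of the kind studied by Nazarov [17]. Pesenti, Slot and Wiedmer [19] recently sharpened the agnostic version of the upper bound. For intersections of $k$ halfspaces and fixed $\varepsilon$, Vempala [21] obtained time $\mathrm{poly}(d)\,k^{O(\log k)}$.

A second line of work proves SQ lower bounds by matching low-order moments and then rotating at random. Diakonikolas, Kane and Stewart [6] developed this method, including the use of small polynomial corrections to match moments. It gives strong bounds for agnostic learning of halfspaces and their intersections [5, 10]. In those instances the labels are noisy.

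Thresholding a smoothed indicator is the basic step of the Merriman–Bence–Osher scheme [16]. It also appears in the analysis of surface area testers [18]. On the Boolean cube, the exponent $\sqrt d/\varepsilon$ is known for monotone functions [4].

**Major differences.** Our lower bounds hold for noiseless labels given by an exactly convex set, and they raise the base of the bounds in [13] from $2$ to $d$. For $\Gamma=\Theta(\sqrt{\log d})$, this turns a polynomial lower bound into a tight quasi-polynomial one. Our upper bound saves a factor of nearly $1/\varepsilon$ in the exponent by using convexity beyond its effect on surface area.

**Organization.** Section 3 develops the geometry behind the algorithm of Section 4. Section 5 contains the lower bounds, and Section 6 compares the results. The longer proofs are in the Supplementary Materials.

## 3 Geometry of Smoothed Convex Sets

Let $0<\sigma^2\le1/2$ and $\rho=\sqrt{1-\sigma^2}$. Define
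$$u(x)=\mathbb E\,f(\rho x+\sigma Z),\qquad Z\sim\gamma .$$

**Proposition 1.** *We have $\{u>1/2\}\subset K/\rho$. Also, $|\gamma(\rho A)-\gamma(A)|\le\sigma^2\sqrt d$ for every measurable $A$.*

**Proof.** If $\rho x\notin K$, a halfspace with $\rho x$ on its boundary misses $K$, so $u(x)\le1/2$. The relative entropy of $N(0,\rho^2I)$ with respect to $\gamma$ is $\frac d2(\rho^2-1-\ln\rho^2)\le d\sigma^4/2$. Pinsker's inequality gives the second claim. ∎

Thus the level set lies inside a slight dilate of $K$, and it remains to show that it has almost the same volume. We first refine Nazarov's argument for Ball's theorem [17] so that it accounts for the volume of $K$.

**Proposition 2.** *Let $v=\gamma(K)\in[d^{-1/2},1)$ and $\ell=\ln(e/v)$. Then $\Gamma(K)^2\le C\ell v\sqrt d$.*

**Proof.** Let $x_0$ be the point of $K$ nearest to the origin. Then $v\le e^{-|x_0|^2/2}$, so $|x_0|^2\le2\ell\le2d$. For $y\in\partial K$ with outer normal $n(y)$, put $a(y)=\langle y-x_0,n(y)\rangle\ge0$. The divergence theorem gives
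$$\int_{\partial K}a\varphi=\mathbb E\big[f(x)\,(d-|x|^2+\langle x,x_0\rangle)\big]\le Cv\ell\sqrt d .$$
Here we used Hölder's inequality with exponent $2\ell$, and the bound $\|p\|_{2\ell}\le2\ell\|p\|_2$ for quadratic polynomials.

The map $(y,s)\mapsto y+sn(y)$, $s>0$, is injective and has Jacobian at least one. Hence
$$1\ge\int_{\partial K}\varphi(y)\int_0^\infty e^{-s\langle y,n(y)\rangle-s^2/2}\,ds\ \ge\ c\int_{\partial K}\frac{\varphi}{1+|x_0|+a}.$$
By Cauchy–Schwarz, $\Gamma^2\le C(\sqrt\ell\,\Gamma+v\ell\sqrt d)$. The claim follows because $v\sqrt d\ge1$. ∎

**Proposition 3.** *Let $d^{-1/2}\le\varepsilon\le1/2$ and $\sigma^2=c_0\varepsilon/(\sqrt d\ln(e/\varepsilon))$, where $c_0$ is a small absolute constant. Then*
$$\gamma\{u\ge1/2+\varepsilon/4\}\ge\gamma(K)-2\varepsilon .$$

**Proof.** We may assume $\varepsilon\le v=\gamma(K)<1$. Let
$$\beta=\mathbb E|u-f|=\Pr[f(x)\ne f(\rho x+\sigma Z)].$$
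Ledoux's inequality [14] states that $\beta\le C\sigma\Gamma(K)$. By Proposition 2, $\beta^2\le\varepsilon v/800$ if $c_0$ is small. In particular, $\beta\le v/28$.

Ehrhard's inequality [7] states that $\Phi^{-1}(\gamma(\cdot))$ is concave under Minkowski combinations of convex sets. Since $u(x)=\gamma((K-\rho x)/\sigma)$, the function $g=\Phi^{-1}(u)$ is concave. Marginals of log-concave functions are log-concave [20], so the nonincreasing function $V(s)=\gamma\{g\ge s\}$ is log-concave. For $\xi\sim N(0,1)$ we have
$$v=\mathbb E\,\Phi(g(x))=\mathbb E\,V(\xi).$$

Since $\min(u,1-u)\le|u-f|$, we have $|V(0)-v|\le\beta$ and $V(0)-V(1)\le\beta/\bar\Phi(1)\le7\beta$. Thus $V(1)\ge v/2$. Let $-b$ be a supergradient of $\ln V$ at $\varepsilon$. Then
$$0\le b\le2\ln\frac{V(\varepsilon)}{V(1)}\le\frac{28\beta}v,\qquad V(s)\le V(\varepsilon)e^{-b(s-\varepsilon)}\ \text{ for all }s .$$
Taking expectations at $s=\xi$ gives $v\le V(\varepsilon)e^{b\varepsilon+b^2/2}$. Therefore
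$$V(\varepsilon)\ge v-28\beta\varepsilon-392\beta^2/v\ge v-2\varepsilon .$$
Finally, $\Phi(\varepsilon)\ge1/2+\varepsilon/4$. ∎

The main loss is quadratic in $\beta$. This is why we can afford a smoothing error $\beta$ of order $\sqrt\varepsilon$.

## 4 Proposed Algorithm

Let $H_\alpha$ be the orthonormal Hermite polynomials. If $f=\sum f_\alpha H_\alpha$, then $u=\sum\rho^{|\alpha|}f_\alpha H_\alpha$. Propositions 1 and 3 lead to the following procedure.

> **Algorithm 1.** Take $\sigma$ as in Proposition 3 and $D=\lceil2\sigma^{-2}\ln(16/\varepsilon^2)\rceil$.
>
> 1. **Estimation.** For $|\alpha|\le D$, compute an estimate $\hat f_\alpha$ of $f_\alpha=\mathbb E[fH_\alpha]$.
> 2. **Smoothing.** Form $\hat u=\sum_{|\alpha|\le D}\rho^{|\alpha|}\hat f_\alpha H_\alpha$.
> 3. **Thresholding.** Output $h(x)=\mathbf 1\{\hat u(x/\rho)>1/2+\varepsilon/8\}$.

**Theorem 1.** *Let $d^{-1/2}\le\varepsilon\le1/2$. For every convex $K$, Algorithm 1 has error at most $5\varepsilon$ with probability at least $0.99$, using*
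$$d^{O(\sqrt d\,\log^2(e/\varepsilon)/\varepsilon)}$$
*examples and time. It can be implemented with SQ complexity of the same form.*

**Proof.** There are $N\le(d+1)^D$ coefficients. With $CN/\varepsilon^4$ examples, their empirical means have total Euclidean error at most $\varepsilon^2/16$ with probability $0.99$. For the SQ version, clip $H_\alpha$ to $[-R,R]$ with $R=64\sqrt N/\varepsilon^2$, divide by $R$, and use tolerance $R^{-2}$. Each coefficient then has error at most $2/R$, which also suffices.

The terms of degree above $D$ have norm at most $\rho^D\le\varepsilon^2/16$. Hence $\|\hat u-u\|_2\le\varepsilon^2/8$, and $|\hat u-u|<\varepsilon/8$ outside a set of measure $\varepsilon^2$. Outside that set, $A=\{\hat u>1/2+\varepsilon/8\}$ satisfies
$$\{u\ge1/2+\varepsilon/4\}\subset A\subset K/\rho .$$
By Propositions 1 and 3, the two outer sets are nested and differ in measure by at most $3\varepsilon$. So $\gamma(A\triangle K/\rho)\le4\varepsilon$, and Proposition 1 gives $\gamma(\rho A\triangle K)\le5\varepsilon$. ∎

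## 5 Statistical Complexity Analysis

### 5.1 A Convex Set with No Low Harmonics

Expand $f$ in spherical harmonics on each sphere centered at the origin. This gives $f=\bar f+f_1+f_2+\cdots$, where $\bar f$ is the radial average. For $L\ge1$ define
$$\Delta_L=\mathbb E\Big(\tfrac12-8L\,\Big|\tfrac{|x|}{\sqrt d}-1\Big|\Big)_+ .$$
We have $\mathbb E\big||x|/\sqrt d-1\big|\le\sqrt{2/d}$, and the density of $|x|$ is at least $c$ on $[\sqrt d-1,\sqrt d+1]$. Therefore
$$\Delta_L\ge\tfrac12-12L/\sqrt d,\qquad\Delta_L\ge c\min(1,\sqrt d/L).\tag{1}$$

**Theorem 2.** *There are absolute constants $\delta,c,C>0$ with the following property. Let $k$ be an integer such that $L=\ln k$ satisfies $C\ln d\le L\le d^{0.9}$, and let $m=\lfloor\delta L\rfloor$. There is a compact convex $K\subset\mathbb R^d$, with indicator $f$, such that:*

*(a) $\|f_1+\dots+f_m\|_{L^2(\gamma)}^2\le e^{-cd}$;*

*(b) $\mathbb E\min(\bar f,1-\bar f)\ge\Delta_L-2/d$;*

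*(c) $\Gamma(K)\le C\sqrt L$;*

*(d) $\gamma(K\triangle P)\le k^{-c}+e^{-d/(2L^2)}$ for some intersection $P$ of $k$ halfspaces.*

*Proof sketch.* The low harmonics of a random polytope with $k$ facets have size $k^{-c}$. This alone would give only a lower bound $k^{c}$. We smooth the defining maximum and add a quadratic term of size $k^{-\delta}$. We can then add any function with a smaller Hessian without losing convexity.

On each sphere, adding a low-degree polynomial $p$ changes the low harmonics by roughly a negative multiple of $p$. So the linearized problem is solvable. The solution may have a huge supremum, but a clipped and mollified version has nearly the same effect. All losses are of the form $k^{O(\delta)}$, so for small $\delta$ an iteration removes the initial error. Supplementary Sections A.1–A.4 give the full proof. ∎

### 5.2 Query Complexity

Say that an algorithm *fails at level $\varepsilon$* on a class if, for some target in the class and some valid oracle, its error exceeds $\varepsilon$ with probability at least $0.99$.

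**Theorem 3.**

*(i) For $d^{-0.4}\le\varepsilon\le0.49$, every SQ algorithm of complexity $d^{c\sqrt d/\varepsilon}$ fails at level $\varepsilon$ on convex sets.*

*(ii) For $C\ln d\le\Gamma^2\le c\sqrt d$, every SQ algorithm of complexity $d^{c\Gamma^2}$ fails at level $1/2-C\Gamma^2/\sqrt d$ on convex sets of surface area at most $\Gamma$.*

*(iii) For large $k$ and a suitable $d=k^{\Theta(1)}$, every SQ algorithm of complexity $k^{c\log k}$ fails at level $0.49$ on convex sets within Gaussian distance $k^{-c}$ of an intersection of $k$ halfspaces.*

**Proof.** Take $K$ from Theorem 2. Let $f_R$ be the indicator of $RK$ for a Haar-random $R\in O(d)$, and put $\tau=d^{-\delta L/40}$.

Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$. Its dimension is nondecreasing in $j$. Multilinear monomials are harmonic, so
$$\dim\mathcal H_{m+1}\ge\binom d{m+1}\ge d^{(m+1)/10}\ge\tau^{-4}.$$
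For functions $p,a$ on a sphere, with harmonic components $p_j,a_j$, Schur orthogonality gives
$$\mathbb E_R\langle p\circ R^{-1},a\rangle^2=\sum_j\frac{\|p_j\|^2\|a_j\|^2}{\dim\mathcal H_j}.$$
Fix $a:\mathbb R^d\to[-2,2]$. Apply this identity to $\sum_{j>m}f_j$ on each sphere, use Jensen's inequality over the radius, and bound the remaining harmonics by (a). We get
$$\mathbb E_R\langle f_R-\bar f,a\rangle_\gamma^2\le8\tau^4+8e^{-cd}\le16\tau^4 .$$
Hence $|\langle f_R-\bar f,a\rangle_\gamma|\le\tau$ except with probability $16\tau^2$.

Fix the coins of an algorithm of complexity $1/\tau$. Answer its queries as if the label of $x$ were Bernoulli with mean $\bar f(x)$. The resulting queries and output $h$ do not depend on $R$. Apply the last bound to $a=q(\cdot,1)-q(\cdot,0)$ for each query $q$, and to $a=1-2h$. With probability at least $0.99$ over $R$, all the answers are valid for $f_R$ and
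$$\gamma\{h\ne f_R\}=\mathbb E[h+f_R(1-2h)]\ge\mathbb E\min(\bar f,1-\bar f)-\tau\ge\Delta_L-3/d .$$
The oracle gives these answers whenever they are valid. Averaging over the coins yields a single $R$ for which the error bound holds with probability $0.99$.

For (i), take $k=\lfloor\exp(c_1\sqrt d/\varepsilon)\rfloor$ with $c_1$ small. Then
$$\Delta_L\ge1.01\,\varepsilon.\tag{2}$$
This follows from the first bound in (1) when $L\le\sqrt d/4000$, and from the second otherwise. For (ii), take $k=\lfloor e^{c_1\Gamma^2}\rfloor$ and use (c) and (1). For (iii), take $d=\lfloor k^{1/C}\rfloor$ and use (d) and (1). ∎

For fixed error, part (ii) matches the upper bound of [13]. In part (iii), $\mathrm{poly}(k)$ examples suffice for empirical risk minimization over intersections of $k$ halfspaces. So that lower bound does not come from a shortage of information.

### 5.3 Sample Complexity

The first power of $1/\varepsilon$ in the exponent is needed by all algorithms. For fixed small $\varepsilon$, the next statement is due to [13].

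**Theorem 4.** *For $d^{-0.4}\le\varepsilon\le0.49$, learning convex sets to error $\varepsilon$ with probability $1/2$ requires $2^{c\sqrt d/\varepsilon}$ labels, even with membership queries.*

*Proof sketch.* The error of a fixed hypothesis against a random polytope is sharply concentrated above $\varepsilon$. An algorithm that sees $n$ labels chooses among only $2^n$ hypotheses. See Section A.5. ∎

## 6 Conclusion and Discussion

The table compares the bounds for noiseless learning, in the parameter ranges stated above.

| Class | Quantity | Bound from [13] | This paper |
|---|---|---|---|
| All convex sets | Time, examples and SQ, upper | $d^{O(\sqrt d/\varepsilon^2)}$ | $d^{O(\sqrt d\log^2(1/\varepsilon)/\varepsilon)}$ |
| All convex sets | SQ, lower | $2^{\Omega(\sqrt d)}$ | $d^{\Omega(\sqrt d/\varepsilon)}$ |
| All convex sets | Examples, lower | $2^{\Omega(\sqrt d)}$ | $2^{\Omega(\sqrt d/\varepsilon)}$ |
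| Convex, area $\Gamma$, fixed $\varepsilon$ | SQ, lower | $2^{\Omega(\Gamma^2)}$ | $d^{\Omega(\Gamma^2)}$ |

For fixed $\varepsilon$, the SQ complexity is $d^{\Theta(\sqrt d)}$ for all convex sets and $d^{\Theta(\Gamma^2)}$ for convex sets of surface area $\Gamma$. In general, its exponent for all convex sets is determined up to a factor $\log^2(1/\varepsilon)$.

Two further questions remain. We do not know whether the factor $\log d$ is needed in the exponent of the sample complexity. Also, our hard sets have curved facets, so Theorem 3(iii) does not give a lower bound for exact intersections of $k$ halfspaces.

# Supplementary Materials

## A Proofs

### A.1 Notation and Standard Facts

We work with $z=x/\sqrt d$, whose law we call $\nu$. Write $z=r\theta$, with $\theta$ on the unit sphere $S$. Integrals and norms on $S$ use the uniform probability measure. Set
$$B=k^\delta,\qquad m=\lfloor\delta L\rfloor,\qquad I=[1-\delta,\ 1+1/L].$$
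We require $L\ge(4/\delta)\ln d$, so that $B\ge d^4$. Also $e^m\le B$.

Every exponent written as $B^{O(1)}$ is absolute and **independent of $\delta$**, and only finitely many occur. We choose $\delta$ small in terms of these exponents, and then take $d$ large in terms of $\delta$.

Let $\mathcal P=\mathcal H_1\oplus\dots\oplus\mathcal H_m$, with orthogonal projection $\Pi$. Let $\Pi'$ be the projection onto $\mathcal H_0\oplus\dots\oplus\mathcal H_{2m}$. We use two forms of hypercontractivity:

- In Gaussian space, the part of $h$ of degree at most $n$ satisfies $\|h^{\le n}\|_2\le3^{n/2}\|h\|_{4/3}$ [9].
- On $S$, a polynomial of degree at most $n$ satisfies $\|p\|_4\le3^{n/2}\|p\|_2$ [2].

Let $X_{ab}=z_a\partial_b-z_b\partial_a$ be the generators of rotations. The spherical gradient and divergence satisfy
$$|\nabla g|^2=\sum_{a<b}(X_{ab}g)^2,\qquad\operatorname{div}(w\nabla g)=\sum_{a<b}X_{ab}(wX_{ab}g).$$
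A polynomial of degree at most $n$ satisfies $\|X_{ab}p\|_2\le n\|p\|_2$. Let $\|v\|_{q,5}$ be the largest $L^q(S)$ norm of a function obtained by applying at most five generators to $v$.

Define $t$ by $\Phi(t)^k=1/2$. Then $\bar\Phi(t)\le1/k$, $t^2=(2-o(1))L$ and $L\le t^2\le2L$. The hazard rate $\varphi(s)/\bar\Phi(s)$ is increasing, and is at most $s+1$ for $s\ge0$. It follows that
$$\bar\Phi\big((t-8L/B)/r\big)\le\bar\Phi(t-3/t)\le C/k\qquad(r\in I).\tag{3}$$
It also follows that the maximum of $k$ independent standard Gaussians has density at most $s+1$ at $s\ge0$. In particular,
$$|\Phi(t/r)^k-1/2|\le8L|r-1|\qquad(|r-1|\le1/L).\tag{4}$$

### A.2 The Random Starting Set

Let $W$ have independent rows $w_1,\dots,w_k\sim N(0,I_d)$. Define
$$\mu(y)=\frac1B\ln\sum_ie^{By_i},\qquad F(z)=\mu(Wz)+\frac{|z|^2}B-t,\qquad g_r(\theta)=F(r\theta).$$
We have $0\le\mu(y)-\max_iy_i\le L/B$, and the Hessian of $F$ is at least $2/B$ times the identity. For fixed $\theta$, the vector $Y=W\theta$ is standard Gaussian. So $A(r,s)=\Pr_W[g_r(\theta)\le s]$ does not depend on $\theta$.

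**Lemma 1.** *For $r\in I$ and $0<s\le1$, we have $A(r,s)-A(r,0)\ge csB^{-3}$.*

**Proof.** By (3), $A(r,0)\ge(1-C/k)^k\ge c$. Counting the events in which exactly one $rY_i$ exceeds $t$ gives
$$A(r,1)-A(r,0)\ge\Pr\big[t<r\max_iY_i\le t+\tfrac12\big]\ge ck\,\varphi\Big(\frac{t+1/2}{1-\delta}\Big)\ge cB^{-3}.$$
Since $\mu$ is convex, $A(r,\cdot)$ is log-concave [20]. Therefore
$$A(r,s)-A(r,0)\ge A(r,0)\ln\frac{A(r,s)}{A(r,0)}\ge cs\ln\frac{A(r,1)}{A(r,0)}\ge cs\,\big(A(r,1)-A(r,0)\big).\qquad∎$$

The next lemma uses the influence argument of [3, 11].

**Lemma 2.** *For $r\in I$ and $0\le s\le1/B$,*
$$\mathbb E_W\big\|\Pi'\mathbf 1\{g_r\le s\}-A(r,s)\big\|_2^2\le k^{-2/5}.$$

**Proof.** The indicator equals $h(W\theta)$, where $h(y)=\mathbf 1\{\mu(ry)\le s'\}$ and $s'=t+s-r^2/B$. Let $e_j$ be the squared norm of the degree-$j$ Hermite part of $h$. The covariance of $h(W\theta)$ and $h(W\theta')$ is $\sum_{j\ge1}e_j\langle\theta,\theta'\rangle^j$. So the expectation in the lemma equals
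$$\sum_{j\ge1}e_j\operatorname{tr}(\Pi'\kappa_j),$$
where $\kappa_j$ is the operator on $L^2(S)$ with kernel $\langle\theta,\theta'\rangle^j$. This operator is positive semidefinite with trace one, so each of these traces is at most one.

For $j>80m$ we have
$$\|\kappa_j\|_{\rm op}\le\mathbb E|\langle\theta,\theta'\rangle|^{80m}\le(80m/d)^{40m}\le d^{-4m}.$$
The rank of $\Pi'$ is at most $d^{3m}$. These terms therefore contribute at most $d^{-m}\le1/k$.

For the other terms, consider resampling $Y_i$. By (3), the old or new value of $rY_i$ exceeds $s'-2L/B$ with probability at most $C/k$. Otherwise the sum $\sum_le^{B(rY_l-s')}$ changes by at most $k^{-2}$, and $h$ can change only if $|\mu(rY)-s'|\le2k^{-2}$. The variable $\mu(rY)$ is the sum of $r\sum_lY_l/k$ and an independent variable, so its density is at most $\sqrt k$. In total, $h$ changes with probability at most $C/k$.

Thus $D_ih=h-\mathbb E_{Y_i}h$ satisfies $|D_ih|\le1$ and $\mathbb E|D_ih|\le C/k$. Every nonconstant Hermite monomial involves some coordinate. Hence
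$$\sum_{j=1}^{80m}e_j\le\sum_i\|(D_ih)^{\le80m}\|_2^2\le3^{80m}\,k\,(C/k)^{3/2}\le CB^{88}k^{-1/2}.$$
For small $\delta$, the two contributions sum to at most $k^{-2/5}$. ∎

We must exclude points where $g_r$ has a small gradient. Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[4,\infty)$. Put
$$\chi_r=\zeta(64d^2|\nabla g_r|^2),\qquad b(r)=\int_S(1-\chi_r).$$

**Lemma 3.** *For $r\in I$, we have $\mathbb E_W\,b(r)\le3e^{-d}$.*

**Proof.** Fix $\theta$, and order the coordinates of $Y$ as $Y_{(1)}\ge Y_{(2)}\ge\cdots$. We have $Y_{(d+1)}\le2\sqrt d$ except with probability $ke^{-2d}\le e^{-d}$.

Given $Y_{(d+1)}=y\le2\sqrt d$, the $d$ larger coordinates are independent Gaussians conditioned to exceed $y$. By the hazard rate bound, they all lie below $y+2L/B$ with probability at most $(6L\sqrt d/B)^d\le e^{-d}$. Outside these two events, the probability vector $\pi_i\propto e^{BrY_i}$ has largest entry at least $1/(d+1)$.

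Now $\nabla g_r(\theta)=r\sum_i\pi_i(w_i-Y_i\theta)$. Given $Y$, this is a centered Gaussian vector in $\theta^\perp$ with variance $r^2|\pi|^2\ge(4d)^{-2}$ in each direction. Its norm is below $1/(4d)$ with probability at most $e^{-d}$. If its norm is at least $1/(4d)$, then $\chi_r(\theta)=1$. ∎

**Choice of $W$.** Let $\mathcal G$ be a $k^{-1/10}$-net of $I$ with at most $k^{1/10}$ points, and let $s_0=k^{-1/20}$. We fix a matrix $W$ satisfying:

- **(W1)** $|w_i|\le2\sqrt d$ for all $i$.
- **(W2)** $\mathbb E_\nu[b(|z|)\mathbf 1\{|z|\in I\}]\le e^{-d/2}$.
- **(W3)** $\|\Pi'(\chi_r\mathbf 1\{g_r\le s\})-A(r,s)\|_2\le k^{-1/10}$ for all $r\in\mathcal G$ and $s\in\{0,s_0\}$.
- **(W4)** $\nu\{|z|\le2,\ |\max_i\langle w_i,z\rangle-t|\le2L/B\}\le B^{-1/2}$.
- **(W5)** $\nu\{|z|\le1,\ \max_i\langle w_i,z\rangle\le t-2/t\}\ge c$.

Such a matrix exists. Condition (W1) fails with probability at most $ke^{-d/2}$. By Lemmas 2 and 3 and Markov's inequality, (W2) and (W3) fail with probability $O(k^{-1/10})$. By the density bound for the maximum, the measure in (W4) has expectation at most $CL^{3/2}/B+\nu\{|z|<1/2\}=o(B^{-1/2})$. By (3), the measure in (W5) has expectation bounded below by a constant. So (W5) holds with constant probability, while the other four conditions hold with probability $1-o(1)$.

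### A.3 Cancelling the Low Harmonics

For smooth $v$ on $S$ and a polynomial $p$ of degree at most $2m$, define
$$J_p(r,v)=\int_Sp\,\chi_r\,\mathbf 1\{g_r+v\le0\}.$$
We only need $v$ to range over finite-dimensional spaces of smooth functions. We write $D$ for the derivative in $v$.

**Lemma 4.** *The function $J_p$ is smooth near each $(r,v)$ with $r\in I$ and $\|v\|_{\infty,5}\le d^{-3}$. At such a point, for $i+j\le4$,*
$$\big|\partial_r^iD^jJ_p(r,v)[v_1,\dots,v_j]\big|\le B^{O(1)}\|p\|_2\prod_{l=1}^j\|v_l\|_{\infty,5}.$$
*When $j=1$, the norm $\|v_1\|_{\infty,5}$ may be replaced by $\|v_1\|_{2,5}$.*

**Proof.** Suppose $G$ and $w$ are smooth functions of $\theta$ and of some parameters, with $\nabla G\ne0$ on the support of $w$. For any one parameter $\lambda$,
$$\partial_\lambda\int w\,\mathbf 1\{G\le0\}=\int\Big[\partial_\lambda w-\operatorname{div}\Big(\frac{w\,\partial_\lambda G}{|\nabla G|^2}\nabla G\Big)\Big]\mathbf 1\{G\le0\}.\tag{5}$$
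To see this, replace the indicator by a smooth function $H(G)$, use $H'(G)=\langle\nabla H(G),\nabla G\rangle/|\nabla G|^2$, and integrate by parts. Then integrate in $\lambda$ and let $H$ converge boundedly to the indicator. The right side of (5) is continuous in the parameters, because $\{G=0\}$ meets the support of $w$ in a null set. The bracket is smooth and supported within the support of $w$, so (5) can be iterated.

Apply it with $w=p\chi_r$ and $G=g_r+v+\sum_l\lambda_lv_l$ at $\lambda=0$. On the support of $\chi_r$,
$$|\nabla G|\ge\frac1{8d}-d\,\|v\|_{\infty,5}\ge\frac1{16d}.$$
After at most four differentiations, the integrand is a sum of $d^{O(1)}$ terms. Each term is a product of:

- one derivative of $p$, of order at most four;
- one derivative of each $v_l$, of order at most five;
- $O(1)$ factors, each of which is $|\nabla G|^{-2}$ or a derivative of $g_r+v$ or $\chi_r$, with at most five derivatives falling on $v$.

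The derivatives of $\mu(Wz)$ of order $n$ are $B^{n-1}$ times cumulants of a distribution on $\{w_i\}$. By (W1), all factors of the third kind are therefore bounded by $B^{O(1)}$. The derivatives of $p$ have $L^2$ norm at most $(2m)^4\|p\|_2$. Cauchy–Schwarz gives both claims. ∎

Define the low-degree error and its linearization by
$$\mathcal E(r,v)=\Pi\big(\chi_r\mathbf 1\{g_r+v\le0\}\big),\qquad\Lambda_r=D\mathcal E(r,0).$$
Since $\langle\mathcal E(r,v),p\rangle=J_p(r,v)$ for $p\in\mathcal P$, Lemma 4 bounds the derivatives of $\mathcal E$ in $L^2$.

For a $C^2$ curve $y:I\to\mathcal P$, let $\|y\|=\max_{i\le2}\sup_r\|\partial_r^iy_r\|_2$. A *correction* is a finite sum $\psi_r=\sum_la_l(r)v_l$, with $a_l\in C^2(I)$ and $v_l$ smooth on $S$. Its norm is
$$\|\psi\|_*=\max_{i\le2}\sup_r\|\partial_r^i\psi_r\|_{\infty,5}.$$
Let $N(\psi)$ denote the curve $r\mapsto\mathcal E(r,\psi_r)$, and let $\Lambda\psi$ denote the curve $r\mapsto\Lambda_r\psi_r$.

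**Lemma 5.** *We have $\|N(0)\|\le B^{O(1)}k^{-1/30}$. Moreover, $\langle\Lambda_rp,p\rangle\le-B^{-4}\|p\|_2^2$ for all $r\in I$ and $p\in\mathcal P$.*

**Proof.** By (W3) and Lemma 4, $\|\mathcal E(r,0)\|_2\le B^{O(1)}k^{-1/10}$ on all of $I$. The third derivative in $r$ is at most $B^{O(1)}$. Taylor's formula with steps $\eta$ and $2\eta$, taken towards the middle of $I$, bounds the first two derivatives by $B^{O(1)}(k^{-1/10}\eta^{-2}+\eta)$. Take $\eta=k^{-1/30}$.

Next let $r\in\mathcal G$ and $\|p\|_2=1$, and put $H(s)=J_{p^2}(r,-s)$. Formula (5) shows that $\langle\Lambda_rp,p\rangle=-H'(0)$. The polynomial $p^2$ has mean one and norm at most $3^m\le B^2$. By (W3),
$$|H(s)-A(r,s)|\le B^2k^{-1/10}\qquad(s=0,\,s_0).$$
By Lemma 4, $|H''|\le B^{O(1)}$ on $[0,s_0]$. Lemma 1 now gives
$$H'(0)\ge\frac{H(s_0)-H(0)}{s_0}-B^{O(1)}s_0\ge cB^{-3}-B^{O(1)}k^{-1/20}\ge2B^{-4}.$$
Moving from $\mathcal G$ to an arbitrary $r\in I$ costs at most $B^{O(1)}k^{-1/10}\le B^{-4}$, again by Lemma 4. ∎

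So $\Lambda_r$ is invertible on $\mathcal P$. Elements of $\mathcal P$ can be far too large pointwise to preserve convexity, and the next lemma supplies bounded substitutes.

**Lemma 6.** *For $p\in\mathcal P$ and $0<\eta<1$, there is a smooth $v$ with*
$$\|v-p\|_{2,5}\le\eta\|p\|_2,\qquad\|v\|_{\infty,5}\le(B/\eta)^{O(1)}\|p\|_2 .$$

**Proof.** Assume $\|p\|_2=1$. For $0<\omega<1$ and bounded $q$ on $S$, define
$$Tq(z)=\mathbb E\,q\Big(\frac{z+\omega Z}{|z+\omega Z|}\Big),\qquad Z\sim\gamma .$$
Differentiate the Gaussian kernel and apply Cauchy–Schwarz. On $S$, every derivative of $Tq$ of order at most five is then bounded by $C\omega^{-5}(T(q^2))^{1/2}$. Since $T$ preserves integrals over $S$,
$$\|Tq\|_{2,5}\le C\omega^{-5}\|q\|_2,\qquad\|Tq\|_{\infty,5}\le C\omega^{-5}\|q\|_\infty .$$

The operator $T$ commutes with rotations. It acts on $\mathcal H_j$ as the scalar $\mathbb E\,P_j(\cos\alpha)$. Here $P_j$ is the zonal polynomial with $P_j(1)=\max_{[-1,1]}|P_j|=1$, and $\alpha\le\pi\omega|Z|$ is the angle between $\theta$ and $\theta+\omega Z$. Bernstein's inequality for trigonometric polynomials gives $|1-P_j(\cos\alpha)|\le j\alpha$. Hence $\|Tp-p\|_{2,5}\le\pi m^6\omega\sqrt d$.

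Let $q$ be $p$ clipped to $[-R,R]$. Then $\|p-q\|_2\le\|p\|_4^2/R\le B^2/R$. Take $v=Tq$ with $\omega=\eta/B^2$ and $R=CB^2\omega^{-5}/\eta$. ∎

We now use the iteration from Graves' surjection theorem [8], which does not need a linear right inverse.

**Lemma 7.** *There is a correction $\psi$ with $\|\psi\|_*\le k^{-1/40}$ and $\|N(\psi)\|\le e^{-d}$.*

**Proof.** We first show that, for some $Q=B^{O(1)}$, every $C^2$ curve $y$ in $\mathcal P$ admits a correction $\phi$ with
$$\|\phi\|_*\le Q\|y\|,\qquad\|\Lambda\phi-y\|\le\|y\|/4.\tag{6}$$
Put $p_r=(\Lambda_r|_{\mathcal P})^{-1}y_r$. By Lemmas 4 and 5, $\|p\|\le B^{O(1)}\|y\|$.

Approximate $\partial_r^2p_r$ by a piecewise linear interpolant, to within $\eta\|p\|$ in the norm $\|\cdot\|_{2,5}$. Replace each node value by its substitute from Lemma 6. Do the same for $p_r$ and $\partial_rp_r$ at the left endpoint of $I$. Integrating twice gives a correction $\phi$ with
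$$\|\phi\|_*\le(B/\eta)^{O(1)}\|p\|,\qquad\|\partial_r^i(\phi_r-p_r)\|_{2,5}\le C\eta\|p\|\quad(i\le2).$$
By the last part of Lemma 4, $\|\Lambda\phi-y\|=\|\Lambda(\phi-p)\|\le B^{O(1)}\eta\|y\|$. Taking $\eta$ to be a suitable fixed power of $1/B$ proves (6).

Next, suppose $\|\psi\|_*+\|\phi\|_*\le d^{-3}$. For each $r$,
$$N(\psi+\phi)-N(\psi)-\Lambda\phi=\int_0^1\!\!\int_0^1D^2\mathcal E\big(r,\,a(\psi_r+a'\phi_r)\big)[\psi_r+a'\phi_r,\ \phi_r]\,da\,da' .$$
Differentiating twice in $r$ involves derivatives of $\mathcal E$ of total order at most four. By Lemma 4, after enlarging $Q$,
$$\|N(\psi+\phi)-N(\psi)-\Lambda\phi\|\le Q\,(\|\psi\|_*+\|\phi\|_*)\,\|\phi\|_* .\tag{7}$$

Let $e_0=\|N(0)\|$. By Lemma 5 and the choice of $\delta$, we have $2Q^3e_0\le1/4$ and $2Qe_0\le k^{-1/40}\le d^{-3}$. Start with $\psi^0=0$. Set $\psi^{n+1}=\psi^n+\phi^n$, where $\phi^n$ is given by (6) for $y=-N(\psi^n)$. We claim that
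$$\|N(\psi^n)\|\le2^{-n}e_0,\qquad\|\psi^n\|_*\le2Qe_0(1-2^{-n}).$$
If this holds for $n$, then $\|\psi^n\|_*+\|\phi^n\|_*\le2Qe_0(1-2^{-n-1})$. By (6) and (7),
$$\|N(\psi^{n+1})\|\le\big(\tfrac14+2Q^3e_0\big)\|N(\psi^n)\|\le2^{-n-1}e_0 .$$
This proves the claim. Stop after $2d$ steps. ∎

### A.4 Proof of Theorem 2

Take $\psi$ from Lemma 7. Extend it beyond each endpoint of $I$ by its second-order Taylor polynomial in $r$. Let $\xi:\mathbb R\to[0,1]$ be a fixed smooth function that is supported on $[1/4,4]$ and equals one on $[1/2,2]$. Then $\Psi(r\theta)=\xi(r)\psi_r(\theta)$ is a $C^2$ function on $\mathbb R^d$.

We have $\partial_a=\theta_a\partial_r+r^{-1}\sum_b\theta_bX_{ba}$. So the value, gradient and Hessian of $\Psi$ all have norm at most $d^{O(1)}k^{-1/40}\le1/B$. Consequently $G=F+\Psi$ is convex on $\mathbb R^d$. Define the compact convex set
$$K=\sqrt d\cdot\{z:\ G(z)\le0,\ |z|\le1+1/L\}.$$
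For $|z|\le2$ we also have
$$\big|G(z)-(\max_i\langle w_i,z\rangle-t)\big|\le2L/B.\tag{8}$$

**(a)** For $r\in I$, the section of $K$ at normalized radius $r$ is $\{g_r+\psi_r\le0\}$. The projection of its indicator onto $\mathcal P$ has norm at most $e^{-d}+\sqrt{b(r)}$. For larger $r$ the section is empty. Smaller radii have probability at most $e^{-\delta^2d/2}$. Now use (W2).

**(b)** Let $|r-1|\le1/L$, and let $r'$ be the nearest point of $\mathcal G$. The value of $\bar f$ at normalized radius $r$ is within $b(r)$ of $J_1(r,\psi_r)$. By Lemma 4 and (W3),
$$|J_1(r,\psi_r)-A(r',0)|\le B^{O(1)}k^{-1/40}.$$
By the density bound for the maximum,
$$|A(r',0)-\Phi(t/r)^k|\le CL^{3/2}/B+CLk^{-1/10}.$$
Together with (4), these give $|\bar f-1/2|\le8L|r-1|+1/d+b(r)$. The integrand defining $\Delta_L$ vanishes at all other radii. Integrating and using (W2) proves (b).

**(c)** Let $G_*(x)=\max\{G(x/\sqrt d),\ |x|-\sqrt d(1+1/L)\}$, so that $K=\{G_*\le0\}$. This function is convex, and by (W1) it is $3$-Lipschitz on a neighborhood of $K$. The function $V(s)=\gamma\{G_*\le s\}$ is log-concave [20]. By (W5), (8) and $\sqrt d/L\ge1/t$, we have $V(-1/t)\ge c$.

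For small $\eta$, the $\eta$-neighborhood of $K$ lies in $\{G_*\le3\eta\}$. Therefore
$$\Gamma(K)\le3V'(0+)\le3t\ln\frac{V(0)}{V(-1/t)}\le C\sqrt L .$$

**(d)** Let $P=\{x:\langle w_i,x\rangle\le t\sqrt d\ \text{for all }i\}$. By (8) and (W4),
$$\gamma(K\triangle P)\le B^{-1/2}+\nu\{|z|>1+1/L\}\le k^{-\delta/2}+e^{-d/(2L^2)}.\qquad∎$$

### A.5 Proof of Theorem 4

Choose $k$ as in the proof of Theorem 3(i). Let $W$ again be random, and let the target be $P_W=\{z:\max_i\langle w_i,z\rangle\le t\}$. A point of norm $r$ belongs to it with probability $\Phi(t/r)^k$. By (4) and (2), every fixed hypothesis has expected error at least $\Delta_L\ge1.01\varepsilon$.

Condition each row on $|w_i|\le1.1\sqrt d$. The rows remain independent, and the law of $W$ changes by at most $ke^{-d/200}\le1/d$ in total variation. The expected error is therefore still at least $\varepsilon+1/d$.

Each facet now cuts off measure at most $\bar\Phi(t/1.1)\le k^{-3/4}$. So replacing one row changes the error by at most $2k^{-3/4}$. By the bounded differences inequality [15], a fixed hypothesis has error at most $\varepsilon$ with probability at most $\exp(-\sqrt k/(2d^2))$.

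Fix the coins of the learner and its unlabeled examples. If it sees at most $n\le k^{1/3}$ labels, it has at most $2^n$ possible outputs. Its success probability is then at most $2^n\exp(-\sqrt k/(2d^2))=o(1)$. Since $k^{1/3}\ge2^{c\sqrt d/\varepsilon}$, the theorem follows. ∎
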